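# The Price of Selection Bias in Differential Privacy's Hybrid-Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid-model of differential privacy, a trusted curator holding $n$ records cooperates with $N$ local-agents. Kohen and Sheffet (2022) showed that any curator-model learner can be made to tolerate selection bias, at an overhead polynomial in the $\chi^2$-divergence between the distributions of the two groups. We prove that their reduction cannot be extended to learners that rely on both groups. For such learners the optimal worst-case overhead is $(1+\chi^2)^{\Theta(n)}$. Thus, up to the constant in the exponent, the best general method is to rerun the learner until a biased sample happens to resemble an unbiased one. This holds for distribution-free, realizable, binary classification. For example, we give a class $\mathcal H$ with $\log|\mathcal H|=O(D)$ that is learnable with $O(\log^2 D)$ unbiased curator-agents and $\mathrm{poly}(D)$ local-agents. Under an arbitrarily small constant bias it requires either superpolynomially many local-agents or $\Omega(D)$ curator-agents, which is the order of sample size at which the curator can learn alone.

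## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is usually studied either in the curator-model, where a trusted party sees the data, or in the local-model, where users randomize their own messages. The local-model requires no trust, but it can learn only what is learnable from statistical queries (Kasiviswanathan et al., 2008). The *hybrid-model* (Avent et al., 2017) combines $n$ curator-agents with $N\gg n$ local-agents. Beimel et al. (2020) showed that the two groups together can solve problems that neither solves separately.

That work assumes that both groups are drawn from one distribution. In practice the curator-agents are volunteers, and Beimel et al. left the resulting selection bias as an open problem. Kohen and Sheffet (2022) modeled it by drawing the curator-agents from a source $\mathsf S$ and the local-agents from a target $\mathsf T$, with $\chi^2(\mathsf T\|\mathsf S)\le\chi^2$. Their Subsample-Test-Reweigh scheme converts a curator-model learner into a hybrid learner for $\mathsf T$ with error $O(\alpha)$, while multiplying the curator's sample size by $\tilde O((1+\chi^2)/\epsilon\alpha^2)$.

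Since this reduction starts from a curator-model learner, its curator must be large enough to learn unaided. But the hybrid-model is meant for curators that are smaller than that. This raises the following question.

> *Can every **hybrid-model** learner be made to tolerate selection bias at a polynomial overhead?*

For realizable, distribution-free learning there are good reasons to expect so. The bias does not change the correct answer, and the given learner works under $\mathsf S$, under $\mathsf T$, and under every reweighing of either. Moreover, a bias shared by both groups is harmless, since error $\alpha^2/(1+\chi^2)$ under $\mathsf S$ implies error $\alpha$ under $\mathsf T$.

**Our Contribution.** The answer is no, and we determine the overhead. An unbiased learner can always be made to tolerate bias by repeating it $O((1+\chi^2)^n)$ times. We show that for some classes, one of the two groups must indeed grow by a factor of $(1+\chi^2)^{\Omega(n)}$ (Theorem 5.1). For constant $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, this holds for every $\chi^2\ge \mathrm{polylog}(n)/n$. The bound applies to all protocols for the class, not only to black-box reductions.

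The construction also shows that a slight bias can remove the entire benefit of the local-agents. Fix any $\chi^2>0$, and constant privacy and accuracy. For all large $d\le D$, Corollary 4.4 gives a class with the following behavior.

| Participants | Sample complexity |
|---|---|
| Unbiased curator and local-agents | $n=O(d)$ and $N=\mathrm{poly}(D)$ suffice |
| Biased curator alone | $n=O(D)$ suffices |
| Biased curator and local-agents | $n>D/4$ or $N=2^{\Omega(d)}$ is necessary |

The lower bound holds even if $\mathsf S$ is known to be uniform, the curator publishes her sample, the local-agents are fully interactive, and the goal is an improper hypothesis of error $0.49$.

The idea is as follows. A point consists of a *cell* and a *tag*. A secret *key* $s$ selects a set $A_s$ containing fewer than half of the tags. The label indicates whether the tag lies in $A_s$, flipped by a secret sign that depends on the cell. There are too many keys for the local-agents to try, and too many signs for the curator to learn.

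Without bias, the local-agents report the label frequencies in each cell, and the curator discards records so as to equalize the two labels within each cell. Whatever the signs and the distribution are, about half of the remaining tags then lie in $A_s$, which is more than its share. This puts $s$ on a short list that the local-agents can test. For the lower bound we make the population balanced and the volunteers uniform. The local-agents then report that nothing needs discarding, while the curator's sample carries no trace of the key.

Section 3 proves the separation without privacy, Section 4 adds privacy, and Section 5 proves tightness.

### 1.1 Related Work

The closest works are those of Beimel et al. (2020) and Kohen and Sheffet (2022). Setlur et al. (2025) prove lower bounds for combining public and private data under distribution shift. In their Gaussian problems, however, combining the two sources does not help even without a shift. Private transfer learning in other trust models is studied by Bassily et al. (2022) and Auddy et al. (2024). Feldman (2017) separates statistical query learning with and without unlabeled examples from the target. His learner, like ours, treats heavy points separately and reduces to a short list of candidates. We know of no earlier superpolynomial separation, in distribution-free learning, between examples from the target and examples from a distribution whose density ratio to it is close to $1$.

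Several of our ingredients are standard:

- Balancing labels within the blocks of a partition comes from boosting (Kearns and Mansour, 1996).
- Our signs are a simple tabulation hash (see Pătraşcu and Thorup, 2012).
- Our sets come from the probabilistic argument for two-source extractors (Chor and Goldreich, 1988).
- Answering queries according to a reference distribution follows Blum et al. (1994).
- The product structure of transcripts was used for fully interactive local protocols by Duchi and Rogers (2019) and Joseph et al. (2019).
- We release a list by noisy thresholding (Korolova et al., 2009), with the noise of Dagan and Kur (2022).

## 2 Preliminaries

**PAC- and SQ-Learning.** Let $\mathcal X$ be a finite domain and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Examples are labeled by an unknown $\ell\in\mathcal H$, and $\mathrm{err}_{\mathsf T}(h)=\Pr_{x\sim\mathsf T}[h(x)\ne\ell(x)]$. A learner may output any function $h:\mathcal X\to\{\pm1\}$. An $\mathsf{SQ}_\tau$-oracle (Kearns, 1998) answers a query $\phi:\mathcal X\times\{\pm1\}\to[0,1]$ with a value within $\tau$ of $\mathbb E_{x\sim\mathsf T}[\phi(x,\ell(x))]$.

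**The Hybrid-Model.** A record is an element of $\mathcal X\times\{\pm1\}$. In an *$(n,N)$-protocol*, a curator holding $n$ records, $N$ local-agents holding one record each, and a referee exchange finite messages. Each party has its own coins and may speak any number of times. The transcript consists of all messages and the referee's output.

The transcript is $(\epsilon,\delta)$-DP in a record if, for all values of the other records, changing that record raises the probability of any event from $p$ to at most $e^\epsilon p+\delta$. We require $(\epsilon,\delta)$-DP in each of the curator's records, and $(\epsilon,\delta_{\rm loc})$-DP in each local-agent's record. Throughout, $0<\epsilon\le1$, and $\delta_{\rm loc}=0$ unless stated otherwise.

A protocol is a *$\chi^2$-transfer learner with error $\alpha$* if the following holds for every $\ell\in\mathcal H$ and all $\mathsf S,\mathsf T$ with $\chi^2(\mathsf T\|\mathsf S)\le\chi^2$. When the curator-agents are drawn i.i.d. from $\mathsf S$ and the local-agents i.i.d. from $\mathsf T$, all labeled by $\ell$, the output satisfies $\mathrm{err}_{\mathsf T}(h)\le\alpha$ w.p. $\ge 2/3$. An *unbiased learner* is the case $\chi^2=0$, in which $\mathsf S=\mathsf T$ is arbitrary.

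**Private Mechanisms.** By Randomized-Response (Warner, 1965), $O(\ln(2/\beta)/\epsilon^2\tau^2)$ fresh local-agents answer a $\{0,1\}$-valued query to within $\tau$ w.p. $\ge1-\beta$. We also use a slightly weakened form of Theorem 1.1 of Dagan and Kur (2022).

**Fact 2.1.** *There is a constant $C_0$ such that for every $k\ge C_0$ and $\exp(-k/\ln^3k)\le\delta\le1/2$ the following holds. There is a noise distribution, bounded in absolute value by $C_0\sqrt{k\ln(1/\delta)}/\epsilon$, such that adding i.i.d. noise from it to any $k$ queries of sensitivity $1$ is $(\epsilon,\delta)$-DP.*

We write $\Gamma_\delta=\ln(1/\delta)\,(\ln\ln(16/\delta))^3$. The conditions on $k$ hold once $k$ is at least a sufficiently large constant times $\Gamma_\delta$.

**Divergence Between Distributions.** For $w(x)=\mathsf T(x)/\mathsf S(x)$ we have $1+\chi^2(\mathsf T\|\mathsf S)=\mathbb E_{\mathsf S}[w^2]=\mathbb E_{\mathsf T}[w]$. This quantity is multiplicative over independent draws. It is unchanged by appending a variable that has the same conditional law in both experiments. By Cauchy–Schwarz, every event $E$ satisfies
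$$\Pr_{\mathsf T}[E]\le\sqrt{(1+\chi^2(\mathsf T\|\mathsf S))\Pr_{\mathsf S}[E]}.\tag{1}$$

**Chernoff–Hoeffding Inequality.** Let $\mathrm{kl}$ denote the binary relative entropy. If $X\sim\mathrm{Bin}(k,\rho)$ and $a>\rho$, then $\Pr[X\ge ak]\le e^{-k\,\mathrm{kl}(a\|\rho)}$. The same bound holds for a sum of independent hypergeometric variables with success fraction $\rho$ and $k$ draws in total (Hoeffding, 1963, Theorems 1 and 4).

## 3 A Non-Private Separation

We begin in the non-private model of Kohen and Sheffet, where raw examples replace the curator and an SQ-oracle for $\mathsf T$ replaces the local-agents.

**The Class.** Fix integers $D\ge1$ and $M=2^d$. Let $\rho$ be a multiple of $1/M$ with $M^{-1/16}\le\rho<1/2$, and set
$$\gamma=\tfrac12-\rho,\qquad a=\tfrac12-\tfrac\gamma2,\qquad \lambda=\ln\frac1{4\rho(1-\rho)},\qquad L=\Big\lceil\frac{24\ln M}{\lambda}\Big\rceil,\qquad\eta=M^{-1/8}.$$
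The elements of $U=\{0,1\}^d$ are *tags*, those of $[M]$ are *keys*, and those of $[D]^2$ are *cells*. The following lemma is proven at the end of this section.

**Lemma 3.1.** *There are sets $A_1,\dots,A_M\subset U$, each of size $\rho M$, with the following properties.*

*(i) For every $m\ge L$ and every $W\subseteq U$ with $|W|\le m$, fewer than $L$ keys $s$ satisfy $|W\cap A_s|>am$.*

*(ii) For every $f:U\to[0,1]$ we have $\sum_s\big(\mathbb E_{u\in A_s}f(u)-\mathbb E_{u\in U}f(u)\big)^2\le2M^{5/8}$.*

Let $\mathcal X=[D]^2\times U$. The class $\mathcal H$ consists of the functions
$$h_{s,\theta}\big((i,j),u\big)=\theta_i\,\theta_{D+j}\cdot\begin{cases}+1&u\in A_s\\-1&u\notin A_s\end{cases}\qquad\text{for } s\in[M],\ \theta\in\{\pm1\}^{2D}.$$
Thus $\log_2|\mathcal H|\le2D+d$.

**Learning from Unbiased Examples.** The following algorithm takes its examples and its queries from the same distribution.

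---

**Algorithm 1: Balance-Decode-Test**

**Input:** $0<\alpha,\beta<1/2$ and an integer $m\ge\max\{L,\ 32\gamma^{-2}\ln(1/\beta)\}$.

Set $n=\lceil8m/\alpha\rceil$, $\xi=\alpha\beta/m^2$ and $\tau=\alpha\gamma\xi/(16D^2)$. All queries have tolerance $\tau$.

1. **Find heavy tags.** Start from the empty prefix and repeat $d$ times: query the mass of both one-bit extensions of every surviving prefix, and retain those whose estimate is at least $3\xi/4$, but no more than $2/\xi$ of them. Let $F\subseteq U$ be the final survivors.

2. **Balance.** For each cell $e$ and label $y$, obtain an estimate $\hat p_{e,y}\ge0$ of
$$p_{e,y}=\Pr[\text{cell}=e,\ \text{tag}\notin F,\ \text{label}=y].$$
Set $b_e=\min_y\hat p_{e,y}$ and $r_{e,y}=b_e/\hat p_{e,y}$, where $0/0=0$.

3. **Decode.** Draw $n$ examples. Discard $(e,u,y)$ if $u\in F$, and otherwise keep it independently w.p. $r_{e,y}$. Let $W$ be the set of tags of the first $m$ kept examples, or of all kept examples if there are fewer. Set
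$$f_s=\max\{0,\ |W\cap A_s|-am\},\qquad \Lambda=\{s:\ f_s>\gamma m/8\}.$$

4. **Test.** For each $s\in\Lambda\cup\{1\}$, partition $\mathcal X$ by splitting the tags of every cell into $A_s\setminus F$, the set $U\setminus(A_s\cup F)$, and the singletons of $F$. Query the mass of each label on each part. Let $g_s$ give each part the label with the larger estimate, and let $\hat E_s$ be the sum of the smaller estimates. Return the $g_s$ with the least $\hat E_s$.

---

**Theorem 3.2.** *For every distribution $\mathsf T$ and every $\ell\in\mathcal H$, Algorithm 1 uses $n$ examples from $\mathsf T$ and $O(dLD^2/\xi)$ queries. W.p. $\ge1-3\beta$ its output has error at most $\alpha$.*

In particular, for constant $\alpha,\beta,\rho$ it needs $O(d)$ examples, regardless of $D$. Let $s^*$ be the key of $\ell$. The theorem rests on the following lemma.

**Lemma 3.3.** *If $\sum_e\min_yp_{e,y}>\alpha/2$, then $f_{s^*}\ge\gamma m/4$ w.p. $\ge1-3\beta$.*

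*Proof of Theorem 3.2.* By Lemma 3.1(i), $|\Lambda|<L$. Each partition in Step 4 has at most $4D^2/\xi$ parts. This gives the bound on the number of queries. It also shows that a sum of estimates, one from each part, is accurate to within $4D^2\tau/\xi\le\alpha/8$.

Let $E_s$ be the least error of a function that is constant on each part of the partition for $s$. Then
$$\mathrm{err}_{\mathsf T}(g_s)\le\hat E_s+\alpha/8\qquad\text{and}\qquad\hat E_s\le E_s+\alpha/8.$$
So it suffices that some tested key has $E_s\le\alpha/2$.

Singletons contribute no error, so every key satisfies $E_s\le\sum_e\min_yp_{e,y}$. If this sum is at most $\alpha/2$, the key $1$ will do. Otherwise Lemma 3.3 puts $s^*$ in $\Lambda$ w.p. $\ge1-3\beta$, and $E_{s^*}=0$. ∎

*Proof of Lemma 3.3.* Since $\tau\le\xi/4$, a prefix that passes the test in Step 1 has mass at least $\xi/2$, so the cap of $2/\xi$ removes nothing. Every prefix of mass at least $\xi$ passes the test. Hence every tag outside $F$ has mass less than $\xi$.

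We have $r_{e,y}\hat p_{e,y}=b_e$ and $r_{e,y}\le1$, and therefore
$$|r_{e,y}p_{e,y}-b_e|\le\tau\quad\text{for all }e,y.\tag{2}$$
Also $b_e\ge\min_yp_{e,y}-\tau$. So the probability $\kappa$ that an example is kept satisfies
$$\kappa=\sum_{e,y}r_{e,y}p_{e,y}\ge2\sum_e\min_yp_{e,y}-4D^2\tau\ge\alpha/2.$$

Within each cell, one label occurs exactly on $A_{s^*}$ and the other exactly on its complement. By (2), the probabilities of being kept with a tag in $A_{s^*}$ and of being kept with a tag outside $A_{s^*}$ differ by at most $2D^2\tau$. Thus a kept example has its tag in $A_{s^*}$ with probability at least
$$\tfrac12-D^2\tau/\kappa\ge\tfrac12-\tfrac\gamma8.$$

Extend the sample to an infinite sequence, whose first $m$ kept examples are i.i.d. Each of the following events has probability at most $\beta$.

- Fewer than $m$ of the first $n$ examples are kept. As $\kappa n\ge4m$, the Chernoff bound gives probability at most $e^{-m}$.
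- Two of the $m$ kept examples share a tag. This has probability at most $\binom m2\xi/\kappa\le m^2\xi/\alpha$.
- Fewer than $(\frac12-\frac\gamma4)m$ of them have a tag in $A_{s^*}$. Hoeffding's bound gives probability at most $e^{-m\gamma^2/32}$.

If none of these occurs, then $f_{s^*}\ge(\frac12-\frac\gamma4)m-am=\gamma m/4$. ∎

**Learning from Biased Examples.** Let $\mathsf S$ be uniform on $\mathcal X$. Under $\mathsf T_s$ the cell is uniform. Independently of it, the tag is uniform in $A_s$ w.p. $1/2$, and uniform in $U\setminus A_s$ otherwise. The density ratio is $\frac1{2\rho}$ on $A_s$ and $\frac1{2(1-\rho)}$ elsewhere, so
$$1+\chi^2(\mathsf T_s\|\mathsf S)=\frac1{4\rho}+\frac1{4(1-\rho)}=e^\lambda.$$
For $\rho\approx0.49$, this is the bias that arises when one half of the population volunteers at a rate of $4.9\%$ and the other half at a rate of $5.1\%$.

In the *hard instance*, $s$ and $\theta$ are independent and uniform, $\ell=h_{s,\theta}$, and $\mathsf T=\mathsf T_s$. The learner receives a labeled sample $Z$ of $n$ points from $\mathsf S$. To strengthen the result, we let $Z$ also contain $n_0\ge0$ labeled points from $\mathsf T_s$.

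**Theorem 3.4.** *Let $n+n_0\le D/4$. There is an $\mathsf{SQ}_\eta$-oracle for the hard instance such that every algorithm that receives $Z$ and makes at most $q$ queries satisfies*
$$\Pr\big[\mathrm{err}_{\mathsf T}(h)<\tfrac12-\eta\big]\le\tfrac1{15}+\sqrt{2\eta(q+1)e^{\lambda n_0}}.$$

Let $\mathsf P_{s,\theta}$ be the law of a labeled target example, and let $\mathsf Q$ be uniform on $\mathcal X\times\{\pm1\}$. A query $\phi$ *exposes* the key $s$ if $|\mathbb E_{\mathsf P_{s,\theta}}\phi-\mathbb E_{\mathsf Q}\phi|>\eta$ for some $\theta$. We need one lemma about queries and one about examples.

**Lemma 3.5.** *Every query exposes at most $2\eta M$ keys.*

**Lemma 3.6.** *Let $n+n_0\le D/4$. If a set $\mathcal E$ of at most $pM$ keys is computed from $Z$ and independent randomness, then $\Pr[s\in\mathcal E]\le\frac1{15}+\sqrt{pe^{\lambda n_0}}$.*

*Proof of Theorem 3.4.* The oracle answers $\mathbb E_{\mathsf Q}\phi$ unless $\phi$ exposes $s$, in which case it answers exactly. Consider the run of the algorithm in which every answer is $\mathbb E_{\mathsf Q}\phi$. Let $\mathcal E$ be the set of keys exposed either by a query of this run or by the query $\mathbb 1[h(x)\ne y]$, where $h$ is its output. Lemma 3.5 gives $|\mathcal E|\le2\eta(q+1)M$.

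If $s\notin\mathcal E$, the real run coincides with this one. Moreover $\mathrm{err}_{\mathsf T}(h)\ge\frac12-\eta$, because every hypothesis has error $\frac12$ under $\mathsf Q$. Now apply Lemma 3.6. ∎

*Proof of Lemma 3.5.* Under $\mathsf P_{s,\theta}$ the pair $(e,y)$ is uniform. Given $(e,y)$, the tag is uniform either on $A_s$ or on its complement. For any function on $U$, its mean on the complement deviates from its overall mean by $\frac\rho{1-\rho}\le1$ times as much as its mean on $A_s$ does. Hence, for every $\theta$,
$$|\mathbb E_{\mathsf P_{s,\theta}}\phi-\mathbb E_{\mathsf Q}\phi|\le\Delta_s:=\mathbb E_{e,y}\big|\mathbb E_{u\in A_s}\phi(e,u,y)-\mathbb E_{u\in U}\phi(e,u,y)\big|.$$
Jensen's inequality and Lemma 3.1(ii) give $\sum_s\Delta_s^2\le2M^{5/8}$. So at most $2M^{5/8}/\eta^2=2\eta M$ keys have $\Delta_s>\eta$. ∎

*Proof of Lemma 3.6.* View the cell $(i,j)$ as an edge between the vertices $i$ and $D+j$. The cells in $Z$ are $k\le D/4$ independent uniform edges of the complete bipartite graph. Counting a repeated edge as a cycle of length $2$, the probability that they contain a cycle is at most
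$$\sum_{t\ge1}D^{2t}\,k^{2t}\,D^{-4t}\le\sum_{t\ge1}16^{-t}=\tfrac1{15}.$$

On a forest, the products $\theta_i\theta_{D+j}$ are independent uniform signs, as one sees by revealing $\theta$ from the root of each tree downward. Also, $\theta$ is independent of $s$ and of the unlabeled points. So, at an additive cost of $\frac1{15}$, we may replace all labels in $Z$ by independent coins.

Now suppose that, in addition, the $n_0$ target points are drawn from $\mathsf S$. Then $\mathcal E$ is independent of $s$, so $\Pr[s\in\mathcal E]\le p$. Between these last two experiments we have $1+\chi^2=e^{\lambda n_0}$, and (1) completes the proof. ∎

*Proof of Lemma 3.1.* Choose the sets independently and uniformly among those of size $\rho M$.

(i) Let $V(x)=x(1-x)$. By Taylor's formula,
$$\mathrm{kl}(x\|\rho)=(x-\rho)^2\int_0^1\frac{1-t}{V(\rho+t(x-\rho))}\,dt.$$
The integral is non-increasing in $x$ on $[\rho,\frac12]$. Since $a-\rho=\frac12(\frac12-\rho)$, we get
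$$\mathrm{kl}(a\|\rho)\ge\tfrac14\,\mathrm{kl}(\tfrac12\|\rho)=\lambda/8.$$

Fix $L$ keys and $L$ tags. The probability that at least $aL^2$ of their pairs satisfy $u\in A_s$ is at most $e^{-L^2\lambda/8}\le M^{-3L}$. By a union bound, such a dense $L\times L$ block exists with probability at most $M^{-L}<\frac12$.

Suppose that $L$ keys violate (i) for some $W$, so in particular $L\le M$. Enlarging $W$ if necessary, we may assume $L\le|W|\le m$. Each of the $L$ sets contains more than an $a$-fraction of $W$. Averaging over the $L$-subsets of $W$ then yields a dense block.

(ii) Let $B_{s,u}=\mathbb 1[u\in A_s]-\rho$. The diagonal entries of $BB^\top$ are at most $M$. Each off-diagonal entry equals $|A_s\cap A_{s'}|-\rho^2M$, a centered hypergeometric variable of variance at most $M$. Thus $\mathbb E\|BB^\top\|_F^2\le2M^3$. By Markov's inequality, w.p. $\ge\frac12$ we have $\|B\|^2\le\|BB^\top\|_F\le2M^{3/2}$. In that case the sum in (ii) equals
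$$\frac{\|Bf\|^2}{\rho^2M^2}\le\frac{2M^{1/2}}{\rho^2}\le2M^{5/8}.$$

So both properties hold together with positive probability. ∎

## 4 The Private Separation

To run Algorithm 1 in the hybrid-model, we answer each query by Randomized-Response on fresh local-agents, and we let the curator perform Step 3. The difficulty is that she must release the whole list $\Lambda$, since the true key need not have the highest score. Selecting its members one at a time would use too much of her privacy budget. We use instead that the score vector is sparse on *every* dataset.

**Claim 4.1.** *Fix any $F$, any rates $r_{e,y}$, and the coins used for discarding. Changing one record changes fewer than $2L$ coordinates of $(f_s)_{s\in[M]}$, each by at most $1$.*

*Proof.* The collection of the first $m$ kept records loses at most one member and gains at most one. The same is then true of $W$, so each $|W\cap A_s|$ changes by at most $1$. By Lemma 3.1(i), each of the two score vectors has fewer than $L$ nonzero coordinates. ∎

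**Theorem 4.2.** *Let $0<\alpha,\beta<1/2$ and $0<\delta\le1/2$. There is an $(n,N)$-protocol that, for every $\ell\in\mathcal H$ and every $\mathsf S=\mathsf T$, achieves error at most $\alpha$ w.p. $\ge1-5\beta$, where*
$$n=O\Big(\frac1\alpha\Big(\frac d\lambda+\frac{\ln(1/\beta)}{\gamma^2}+\frac{\Gamma_\delta}{\gamma^2\epsilon^2}\Big)\Big),\qquad N=\tilde O\Big(\frac{d\,D^6n^8}{\beta^3\epsilon^2}\Big).$$
*The same holds with $\delta=0$ if the term $\Gamma_\delta/(\gamma\epsilon)^2$ is replaced by $L\ln(M/\beta)/(\gamma\epsilon)$.*

*Proof.* The curator adds i.i.d. noise $\zeta_s$ to all $M$ scores. She releases $\Lambda=\{s:f_s+\zeta_s>\gamma m/8\}$, truncated to at most $L-1$ keys. We choose the noise and $m$ as follows.

- For $\delta>0$ she uses the noise of Fact 2.1 with $k=2m\ge2L$. If $m\ge C\Gamma_\delta/(\gamma\epsilon)^2$ for a large enough constant $C$, then the fact applies and $|\zeta_s|<\gamma m/8$ always.
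- For $\delta=0$ she uses Laplace noise of scale $2L/\epsilon$. If $m>16L\ln(M/\beta)/(\gamma\epsilon)$, then $|\zeta_s|<\gamma m/8$ for all $s$ w.p. $\ge1-\beta$.

Take the least $m$ that meets this requirement and that of Algorithm 1.

*Privacy.* Fix two neighboring datasets and the discarding coins. By Claim 4.1, the noisy scores on the coordinates that differ satisfy the $(\epsilon,\delta)$-DP inequality. The other noisy scores are independent of these and have the same law under both datasets. So the curator's single message is private, and it remains so after averaging over the coins. Each local-agent sends one Randomized-Response bit.

*Utility.* When all $|\zeta_s|<\gamma m/8$, the list contains every key with $f_s\ge\gamma m/4$ and no key with $f_s=0$. In particular, it is not truncated. With $O(q\ln(q/\beta)/\epsilon^2\tau^2)$ local-agents, all $q$ queries are answered to within $\tau$ w.p. $\ge1-\beta$. The proof of Theorem 3.2 now applies unchanged. The bound on $N$ follows from $q=O(dD^2n^3/\beta)$ and $1/\tau\le D^2n^{5/2}/\beta$. ∎

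For the lower bound we give the sample $Z$ to the referee in the clear, so that only the local-agents are protected.

**Theorem 4.3.** *Let $n+n_0\le D/4$. On the hard instance, every protocol that receives $Z$ and interacts with $N$ local-agents under $(\epsilon,\delta_{\rm loc})$-DP satisfies*
$$\Pr\big[\mathrm{err}_{\mathsf T}(h)<\tfrac12-\eta\big]\le\tfrac1{15}+\sqrt{2\eta(N+1)e^{\lambda n_0}}+N(e^\epsilon\eta+\delta_{\rm loc}).$$

*Proof.* Given $Z$ and the local records $z_1,\dots,z_N$, the probability of a transcript $\pi$ factors as
$$c(\pi,Z)\prod_{v=1}^N q_v(\pi,z_v).$$
Here $q_v(\pi,z)$ is the probability that agent $v$, holding $z$ and receiving the messages addressed to her in $\pi$, sends the messages attributed to her in $\pi$. Fix an arbitrary record $z_0$ and define the queries
$$\phi_{v,\pi}(z)=\min\Big\{1,\ \frac{q_v(\pi,z)}{e^\epsilon q_v(\pi,z_0)}\Big\},$$
with $\phi_{v,\pi}=0$ when the denominator vanishes.

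Let $\mathcal E(\pi)$ be the set of keys exposed by one of $\phi_{1,\pi},\dots,\phi_{N,\pi}$ or by $\mathbb 1[h(x)\ne y]$, where $h$ is the output in $\pi$. By Lemma 3.5, $|\mathcal E(\pi)|\le2\eta(N+1)M$. As before, error below $\frac12-\eta$ implies $s\in\mathcal E(\pi)$.

Suppose first that all local records are drawn from $\mathsf Q$. Then $\pi$ is generated from $Z$ and independent randomness, so Lemma 3.6 bounds $\Pr[s\in\mathcal E(\pi)]$ by the first two terms of the theorem.

Now fix $s,\theta,Z$ and let $G=\{\pi:s\notin\mathcal E(\pi)\}$. We switch the agents from $\mathsf Q$ to $\mathsf P_{s,\theta}$ one at a time. When switching agent $v$, condition on the other records, and let $R(\pi)$ be the product of all factors except $q_v$. Then
$$\Pr[G\mid z_v=z]=e^\epsilon\sum_{\pi\in G}R(\pi)q_v(\pi,z_0)\,\phi_{v,\pi}(z)+\sum_{\pi\in G}R(\pi)\big(q_v(\pi,z)-e^\epsilon q_v(\pi,z_0)\big)_+.$$

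The second sum lies in $[0,\delta_{\rm loc}]$, by the DP inequality for the set of transcripts whose summand is positive. In the first sum, the weights $R(\pi)q_v(\pi,z_0)$ add up to at most $1$. Moreover, for $\pi\in G$ the means of $\phi_{v,\pi}$ under $\mathsf Q$ and under $\mathsf P_{s,\theta}$ differ by at most $\eta$. So the switch changes $\Pr[G]$ by at most $e^\epsilon\eta+\delta_{\rm loc}$. Summing over $v$ and averaging over $s,\theta,Z$ completes the proof. ∎

**Corollary 4.4.** *Fix $\chi^2>0$ and $\epsilon$. For all large enough $d$ and all $D\ge d$, there is a class with $\log_2|\mathcal H|\le3D$ that has the following properties.*

*(i) It has an unbiased $(O(d),\mathrm{poly}(D))$-learner with error $0.1$ and $\delta=2^{-\sqrt d}$. It also has an unbiased $(O(d^2),\mathrm{poly}(D))$-learner with error $0.1$ and $\delta=0$.*

*(ii) It has a $\chi^2$-transfer $(O(D),0)$-learner with error $0.1$ and $\delta=0$.*

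*(iii) Every $\chi^2$-transfer $(n,N)$-learner with error $0.49$ has $n>D/4$ or $N>2^{d/8}/100$. This holds even if the curator's records are public and $\delta_{\rm loc}=1/(10N)$.*

*Proof.* Fix a dyadic $\rho<\frac12$ with $e^\lambda\le1+\chi^2$. Part (i) is Theorem 4.2 with $\beta=1/15$.

For (ii), in the realizable case the exponential mechanism achieves $\mathrm{err}_{\mathsf S}\le\alpha'$ w.p. $\ge2/3$ from $O(\ln|\mathcal H|/\epsilon\alpha')$ examples. Take $\alpha'=0.01/(1+\chi^2)$ and apply (1). This is the baseline noted by Kohen and Sheffet.

For (iii), suppose that both inequalities fail, and let $d$ be large enough that $\eta<0.01$. Theorem 4.3 with $n_0=0$ bounds the success probability by $\frac1{15}+\sqrt{0.04}+0.03+0.1<\frac23$. ∎

Taking $d=\lceil\log_2^2D\rceil$ gives the example in the abstract.

**Example: A Small Census.** Suppose that besides the volunteers, the curator obtains $n_0$ unbiased records, say through a mandatory survey. Let $M$ be large, $n+n_0\le D/4$ and $N\le M^{1/16}/100$. Theorem 4.3 still rules out learning if $n_0\le\frac{\ln M}{16\lambda}$. So the $d/\lambda$ term in Theorem 4.2 is optimal. Furthermore, $\Omega(D)$ volunteers save no more than a constant factor in the number of unbiased records, even when $D$ is exponential in that number.

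## 5 On the Tightness of Our Bounds

We now determine the worst-case cost of making an unbiased learner tolerate bias.

**Theorem 5.1.** *There are universal constants $c,C>0$ such that the following holds for every $\chi^2>0$ and $0<\delta\le1/2$.*

*(a) Every class that has an unbiased $(n,N)$-learner with error $\alpha$ has a $\chi^2$-transfer $(n',N')$-learner with error $2\alpha$ and the same privacy parameters, where*
$$n'=Kn,\qquad N'=KN+O\Big(\frac{K\ln K}{\alpha^2\epsilon^2}\Big),\qquad K=\lceil6(1+\chi^2)^n\rceil.$$

*(b) Suppose that $n\min\{1,\chi^2\}\ge C(\ln n+\Gamma_\delta/\epsilon^2)$. Then for some $N$ there is a class that has an unbiased $(n,N)$-learner with error $0.1$, and for which every $\chi^2$-transfer $(n',N')$-learner with error $0.49$ satisfies*
$$\max\Big\{\frac{n'}n,\ \frac{N'}N\Big\}\ge(1+\chi^2)^{cn}.$$

*Proof.* (a) Run the learner $K$ times on fresh participants. By (1), each run has error at most $\alpha$ w.p. $\ge\frac49(1+\chi^2)^{-n}$. So all runs fail w.p. $\le e^{-8/3}<0.1$. Fresh local-agents estimate all $K$ errors to within $\alpha/2$ w.p. $\ge0.9$, and we output the hypothesis with the lowest estimate. Every record takes part in only one run or one test, so privacy is preserved.

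(b) Let $\bar\lambda=\ln(1+\chi^2)$, which is at least $\frac12\min\{1,\chi^2\}$. Set $d=\lfloor c_1n\bar\lambda\rfloor$ and $M=2^d$, where $c_1$ is a small constant chosen before $C$. For $C$ large enough, the assumption on $n$ gives $\bar\lambda\ge1/n$, and it makes $M$ exceed any prescribed constant power of $2ne^{\bar\lambda}/\epsilon$. We use this repeatedly.

Let $\rho_0<\frac12$ solve $4\rho_0(1-\rho_0)=e^{-\bar\lambda}$, and set $\rho=\lceil\rho_0M\rceil/M\le\frac12$. Then $\rho\ge\rho_0\ge e^{-\bar\lambda}/4\ge M^{-1/16}$, and
$$0\le\bar\lambda-\lambda\le\ln(\rho/\rho_0)\le4e^{\bar\lambda}/M\le\bar\lambda/2.$$
Hence $\rho<\frac12$, the hard instance has divergence at most $\chi^2$, and
$$4\gamma^2=1-e^{-\lambda}\ge\tfrac18\min\{1,\chi^2\}.$$

Take $D=\lfloor M^{1/200}\rfloor$, and apply Theorem 4.2 with $\alpha=0.1$ and $\beta=1/15$. The number of curator-agents it needs is
$$O\Big(\frac d\lambda+\frac{\Gamma_\delta}{\gamma^2\epsilon^2}\Big)=O\Big(c_1n+\frac nC\Big),$$
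which is at most $n$ for suitable $c_1$ and $C$. The number of local-agents is $N=\tilde O(dD^6n^8/\epsilon^2)\le M^{1/16}$.

By the calculation in Corollary 4.4(iii), a transfer learner must have
$$n'>D/4\ge M^{1/400}\,n\qquad\text{or}\qquad N'>M^{1/8}/100\ge M^{1/400}\,N.$$
Finally, $M^{1/400}\ge(1+\chi^2)^{cn}$ for a small enough constant $c$. ∎

**Learners in Which the Curator Speaks Last.** In Algorithm 1 the local-agents speak both before and after the curator. The next proposition shows that under pure privacy, with a density ratio bounded on both sides, there is no such separation unless they speak after her. The proof uses the dummy-dataset argument of Beimel et al. (2013).

**Proposition 5.2.** *Suppose that a class has an unbiased $(n,N)$-learner with error $\alpha$, success probability $0.9$ and $\delta=0$, in which no local-agent speaks after the curator does. Then there is an $(O((n+1/\epsilon)/\alpha^2),N)$-protocol with $\delta=0$ that achieves error at most $2B^2\alpha$ w.p. $\ge2/3$ whenever $\mathsf S/B\le\mathsf T\le B\mathsf S$ pointwise.*

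*Proof.* Run the local-agents' phase. By Markov's inequality, w.p. $\ge0.8$ its outcome is such that the rest of the protocol would succeed w.p. $\ge\frac12$ on an unbiased sample. By group privacy, the rest of the protocol then succeeds w.p. $\ge\frac12e^{-\epsilon n}$ on any fixed dummy dataset. The referee simulates it $J=\lceil6e^{\epsilon n}\rceil$ times on such a dataset. W.p. $\ge0.95$, one of the outputs has $\mathrm{err}_{\mathsf T}\le\alpha$, and hence $\mathrm{err}_{\mathsf S}\le B\alpha$.

The curator now selects among the $J$ outputs by the exponential mechanism. With $O(\ln J/\epsilon\alpha^2)$ records, she comes within $\alpha$ of the best source error w.p. $\ge0.95$ (Kasiviswanathan et al., 2008). The target error of her choice is at most $B(B\alpha+\alpha)\le2B^2\alpha$. ∎

**Open Problems.** Theorem 5.1 settles the overhead for an $(\epsilon,\delta)$-DP curator, the setting of Kohen and Sheffet, up to the constant in the exponent. For $\delta=0$ and constant $\chi^2$ and $\epsilon$, our learner needs $O(d^2)$ records, so we only know that the overhead lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. We also do not know whether learners in which the curator speaks only once, at the start, can always be made to tolerate bias at a polynomial overhead. Lastly, our sets $A_s$ are random and our curator scans all $2^d$ keys. It would be interesting to obtain a similar separation for an explicit class with a learner that runs in time $\mathrm{poly}(d,D)$.
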